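# Secrecy Capacity of a Degraded Wiretap Channel with Lost Slots and an Exposed Key Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma showed that the last $N$ messages on a slotted wiretap channel can be kept secret at rates close to the Shannon capacity $C$ by encrypting with earlier messages. Such a key is constantly renewed, but a receiver who misses a slot loses part of it. We ask what rate remains if a lost slot may disturb at most $m$ later slots, and secrecy must return within $h\ge m$ slots after the key buffer is exposed. For every degraded discrete memoryless wiretap channel without feedback, we find the exact capacity when one slot is lost and the receiver knows which one. For $m=0$ it is below $C$ for every finite $h$, unless the ordinary secrecy capacity equals $C$. Next we suppose that $m$ is too small for $C$ to be reached and that some capacity achieving input has a positive secrecy rate. Then, as $h\to\infty$, the gap to $C$ with $d$ lost slots is asymptotic to $2d\Gamma/h^2$, for an explicit constant $\Gamma$. Under on-off fading with loss probability $\beta$ and allowed error probability $h^{-2}$, it is asymptotic to $\beta\Gamma/((1-\beta)h)$. All rates are achieved with strong secrecy.

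**Index Terms:** Wiretap channel, key buffer, error propagation, post-compromise security, streaming codes.

## 1. Introduction

Wyner [1] showed that channel noise can hide a message from an eavesdropper (Eve) of unlimited computing power, and Csiszár and Körner [2] extended this to general broadcast channels. The price is that the transmitter (Alice) must in general send below the capacity of her channel to the receiver (Bob).

The lost rate can be recovered if only some of the messages need to be jointly secret. Secure multiplex coding [3], [4] does this within one block. Shah and Sharma [5], continuing [6], do it over time. They store transmitted messages in a buffer, use them later as keys, and keep a window of recent messages secret at rates close to $C$. The multiple access channel is treated in [7]. Key buffers are also used against fading in [8], [9].

It is noted in [5] that a decoding error enters Bob's buffer and spreads to later messages. The remedy offered there is to restart the scheme. A key that never changes would spread no errors, but it would be useless after one exposure. This leads to our question: *can the key be renewed, and errors be contained, without giving up the Shannon capacity?*

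Both requirements are familiar elsewhere. Recovery from exposure is called post-compromise security [10]. In [11] it is combined with immediate decryption after message loss, for interactive protocols with computational security. In [12], [13] keys are drawn from the frames that Bob acknowledges, which needs feedback. In [14] users recover lost session keys from other broadcasts. Without secrecy, [15] constructs low delay codes for erasure bursts, and [16] studies source coding with a bounded error propagation window, a notion that we borrow. We know of no earlier capacity theorem for the two requirements together.

In this paper we give one for degraded discrete memoryless channels and one lost slot. The requirements conflict for the following reason. A key bit must be young, so that an earlier exposure did not reveal it. It must also be old, so that there has been time to repair its loss. We show that with redundancy $c$ per slot, a slot sent $i$ slots ago can supply at most $ic$ bits of loss-proof key, and that a code meets this bound.

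As an example, let Bob have a noiseless binary channel and let Eve's copy be erased with probability $1/2$. Protect only the current message and allow $h\ge1$ slots for recovery from exposure. If a loss may disturb one further slot, the capacity is $1$. If it may disturb none, the capacity is exactly
$$1-\frac1{h(h+1)}.$$

Our code combines resolvability based wiretap coding [17], the diagonal interleaving of [15], and universal hashing as in [18], [4]. The converses use chain rule arguments related to Han's inequalities [19].

Section 2 gives the model and the coding scheme. Section 3 finds the capacity with one lost slot, and Section 4 considers several lost slots. Section 5 treats on-off fading. Section 6 concludes, and the lemmas are proved in the Appendix.

Regarding notation, $X,Y,Z$ are single letters, while $X_k,Y_k,Z_k$ are the vectors of slot $k$. We write $Y_a^b=(Y_a,\dots,Y_b)$ and $Y^b=Y_1^b$. Rates are in bits per channel use. String lengths are rounded to integers, which changes them by $O(1)$ bits.

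## 2. Channel Model and Problem Statement

The channel is memoryless, has finite alphabets, and is degraded: $p(y,z|x)=p(y|x)p(z|y)$. There is no feedback and no initial key. For an input law $p$ let
$$\Delta(p)=I(X;Y)-I(X;Z)=I(X;Y|Z).$$
This function is concave. Put
$$C=\max_pI(X;Y),\qquad C_s=\max_p\Delta(p),\qquad \Delta^*=\max\{\Delta(p):I(X;Y)=C\}.$$

A slot consists of $n$ channel uses. The messages $W_1,W_2,\dots$ are independent uniform strings of $nR$ bits. Alice obtains $W_k$ in slot $k$ and chooses $X_k$ from $W^k$ and her private randomness. If slot $j$ is *lost*, Bob does not get $Y_j$. He knows this, Alice does not, and Eve still gets $Z_j$.

Let $\Pi_t$ consist of $W^t$, $X^t$, $Y^t$ and the randomness Alice has drawn up to slot $t$. An *exposure* at time $t$ gives $\Pi_t$ to Eve, and with it the contents of both key buffers. Alice and Bob are not told of it.

Fix integers $N\ge1$, $d\ge1$ and $0\le m\le h$. The window length $N$ is $N_1+1$ in [5]. Throughout,
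$$A=N+m,\qquad T=N+h,\qquad \Gamma=NC-A\Delta^*.\tag{1}$$

**Definition 2.1.** Rate $R$ is achievable if for every $\epsilon>0$ and all large $n$ there is a scheme with the following two properties.

**(R)** For every $k$ and every $E\subseteq\{1,\dots,k-m-1\}$ with $|E|\le d$, Bob can decode $W_k$ from $(Y_j:j\le k,\ j\notin E)$ with error probability at most $\epsilon$.

**(S)** For every $t\ge0$ and $k\ge t+T$,
$$I(W_{k-N+1}^k;Z^k,\Pi_t)\le\epsilon .$$

The supremum of the achievable rates is $C_d(N,m,h)$.

Thus a loss may destroy its own message and the next $m$. The $h$ messages after an exposure, or after the start, need not be protected. With $t=0$, (S) is the strong form of the criterion of [5]. Our converses remain valid if $\Pi_t$ is replaced by $Y^t$ and the leakage is allowed to be $n\epsilon$.

### A. Encoder

Choose an input law $p$ and rates $\rho>0$, $c\ge0$ and $R$ with
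$$\rho+c<\Delta(p),\qquad \rho<R\le\rho+I(X;Z).\tag{2}$$
In slot $k$ Alice forms a ciphertext $(U_k,V_k)$, whose parts have $n\rho$ and $n(R-\rho)$ bits, and a parity string $Q_k$ of $nc$ bits. We set $U_k=0$ for $k\le0$.

*Parity.* If $c=0$ this step is omitted. Otherwise fix $L\ge1$. Cut the beginning of $U_k$ into pieces $U_{k,1},\dots,U_{k,L}$ of $nc/d$ bits each, appending zeros if $U_k$ is too short. For each integer $b$, encode
$$U_{b-1,1},\ U_{b-2,2},\ \dots,\ U_{b-L,L}$$
with a systematic $[L+d,L]$ Reed–Solomon code. Send its $d$ parity symbols in slots $b,\dots,b+d-1$, one in each. We call this codeword a *diagonal*. It occupies $L+d$ consecutive slots. The string $Q_k$ consists of the $d$ parity symbols assigned to slot $k$.

In slot $k$ the block $U_{k-i}$ has *age* $i$. A piece is *safe* once its diagonal is complete, which for the $l$th piece happens at age $l+d-1$. So the safe part of a block of age $i$ is its first $n\ell_i$ bits, where
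$$\ell_i=\min\Big\{\rho,\ \frac cd\min\big(L,(i+1-d)^+\big)\Big\}.\tag{3}$$

*Encryption.* The key $K_k$ consists of the whole blocks of ages $1,\dots,m$ and the safe parts of the blocks of ages $m+1,\dots,T-1$. Split $W_k=(W_{k,1},W_{k,2})$ and put
$$U_k=W_{k,1}\oplus M_kK_k,\qquad V_k=W_{k,2}\oplus M_k'(U_k,K_k).\tag{4}$$
Here $M_k$ and $M_k'$ are public binary matrices, periodic in $k$ with period $N$. Given the past, (4) is a bijection from $W_k$ to $(U_k,V_k)$. Hence $(U_k,V_k)$ is uniform and independent of the past, whatever the matrices are.

*Wiretap code.* We use the following standard result. It follows from the random coding and resolvability exponents [17] after discarding the worse half of the values of $s$.

> Let $R_2>I(X;Z)$ and $R_1+R_2<I(X;Y)$. There is $\gamma>0$ such that for large $n$ there are codewords $x(s,v)$, with $s$ of $nR_1$ bits and $v$ of $nR_2$ bits, having this property. For every $s$ and uniform $v$, Bob decodes $(s,v)$ with error probability at most $2^{-\gamma n}$, and the law of Eve's output is within total variation $2^{-\gamma n}$ of $p_Z^{\,n}$.

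Take $R_1=\rho+c$ and $R_2$ slightly above $I(X;Z)$. Alice sends the codeword with $s=(U_k,Q_k)$ and with $v$ equal to $V_k$ followed by fresh random bits.

### B. Decoder

Bob decodes each received slot separately. If he has slots $k-m,\dots,k$, he knows $U_{k-m}^k$ and $V_k$. The other bits of $K_k$ lie on at most $T$ completed diagonals. If each of these has lost at most $d$ symbols, he recovers them and inverts (4).

This uses only the last $T+L$ slots. So (R) holds with error probability at most $(T+L)2^{-\gamma n}$ for every $k$, and no restart is needed.

## 3. Capacity with One Lost Slot

**Theorem 3.1.** *For every degraded discrete memoryless wiretap channel, $N\ge1$ and $0\le m\le h$,*
$$C_1(N,m,h)=\max_{p}\ \max_{\substack{\rho,c\ge0\\ \rho+c=\Delta(p)}}\ \min\Big\{I(X;Y)-c,\ \ \frac1N\Big[A\rho+\sum_{i=A}^{T-1}\min(\rho,ic)\Big]\Big\}.\tag{5}$$

*Proof.* For $0\le s\le N$ define
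$$F(s)=(s+m)\rho+\sum_{i=s+m}^{s+h-1}\ell_i .\tag{6}$$
We show in Lemma 1 that the matrices in (4) can be chosen to satisfy (S), provided (2) holds and $sR<F(s)$ for $s=1,\dots,N$.

It follows that, when $\rho+c=\Delta(p)$, every rate below
$$R^*=\min\Big\{I(X;Y)-c,\ \min_{1\le s\le N}\frac{F(s)}s\Big\}\tag{7}$$
is achievable. Indeed, if $R<\Delta(p)$, a separate wiretap code in each slot suffices. If $\Delta(p)\le R<R^*$, choose $\theta<1$ with $R<\theta R^*$ and multiply $\rho$ and $c$ by $\theta$. This multiplies $F$ by $\theta$, and (2) then holds because $I(X;Y)-c=\rho+I(X;Z)$.

Now take $d=1$ and $L=T$, so that $\ell_i=\min(\rho,ic)$ for $i\le T$. This sequence is concave, so $F$ is concave. Since $F(0)\ge0$, the ratio $F(s)/s$ is smallest at $s=N$. Thus (7) is the expression in (5).

For the converse we use Lemma 2. Suppose that $R$ is achievable, even with (R) required only when $E$ is an interval. The lemma gives $p$ and $\rho,c\ge0$ with $\rho+c=\Delta(p)$ such that
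$$R\le I(X;Y)-c,\qquad NR\le A\rho+\sum_{\substack{i=A,\,A+d,\,A+2d,\dots\\ i<T}}\min(d\rho,ic).\tag{8}$$
For $d=1$ this matches (5). $\square$

For $m=h$ the converse uses no loss at all. So if losses are ignored, the capacity is
$$\max_p\min\{I(X;Y),\ (1+h/N)\Delta(p)\}.$$
When $\Delta^*>0$, this equals $C$ for all large $h$. Losses change that conclusion.

**Corollary 3.2.** *For every $d\ge1$ and $h\ge m$, we have $C_d(N,m,h)=C$ if and only if $\Gamma\le0$. In particular, if $C_s<C$, then $C_d(N,0,h)<C$ for every $h$.*

*Proof.* By compactness, (8) holds also for $R=C_d$. If $C_d=C$, it forces $c=0$, $I(X;Y)=C$ and $NC\le A\Delta(p)\le A\Delta^*$. Conversely, if $\Gamma\le0$, use (7) with $c=0$ and an input attaining $\Delta^*$. $\square$

The maximum in (5) can be evaluated in two regimes.

**Corollary 3.3.** *Let $h>m$.*

*(a) Suppose one input attains both $C$ and $C_s$. Let $\Sigma=\binom T2-\binom A2-m$. If $0<T\Gamma\le C_s\Sigma$, then*
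$$C_1(N,m,h)=C-\Gamma/\Sigma .$$

*(b) Suppose an input attaining $C_s$ has $I(X;Z)\ge hC_s/N$. Then*
$$C_1(N,m,h)=\frac{C_s}N(T-\lambda),\qquad \lambda=\min_{j\in\{A+1,\dots,T\}}\frac{2T+(j-A)(j-A-1)}{2j}.$$

*Proof.* (a) By (5), $R=C_1$ satisfies $c\le C-R$ and $NR\le AC_s+c(\Sigma-N)$. Since $\Sigma\ge N$, these give $\Sigma(C-R)\ge\Gamma$. For equality take $c=\Gamma/\Sigma$. Then $Tc\le C_s$, so $ic\le\rho$ for all $i<T$, and both terms in (5) equal $C-c$.

(b) For the stated input, the first term in (5) is at least $T\rho/N$, so the second term is the minimum. The second term is homogeneous in $(\rho,c)$, so no other input does better. Normalize to $\rho+c=1$. The bracket in (5) is then piecewise linear in $c$, with breakpoints $c=1/j$ for $A<j\le T$. At such a point it equals
$$T-\frac Tj-\frac{(j-A)(j-A-1)}{2j}.$$
Its values at $c=0$ and $c=1$ are $A$ and $0$. Neither exceeds its value $TA/(A+1)$ at $j=A+1$. $\square$

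The example in the Introduction has $C=1$, $C_s=1/2$ and $N=1$. For $m=0$ its value follows from (a) when $h\ge2$ and from (5) when $h=1$. For $m=1$ it follows from Corollary 3.2.

In (b), Eve's channel is nearly as good as Bob's. Without losses, all $T$ slots since the exposure would contribute $C_s$ to the window. One might expect a single loss to cost one of them. It costs $\lambda$ of them, and $\lambda=\sqrt{2h}+O(1)$ for fixed $N$ and $m$.

## 4. Several Lost Slots

We first consider consecutive losses.

**Proposition 4.1.** *Suppose (R) is required only for intervals $E$ of at most $d$ slots, and $d$ divides both $A$ and $T$. Then the capacity is the largest $R$ allowed by (8).*

*Proof.* The converse is Lemma 2. For achievability, cut $U_k$ into $T$ pieces of $nc$ bits as before, and replace the parity rule by
$$Q_k=\bigoplus_{l=1}^TU_{k-ld,\,l}.$$
The slots in one check are $d$ apart, so a burst removes at most one of them. Thus piece $l$ can be recovered at age $ld$. The scheme therefore works with $\ell_i=\phi(\lfloor i/d\rfloor)$, where $\phi(j)=\min(\rho,jc)$.

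Lemma 1 covers this rule, so rates below (7) are achievable. With $j=\lfloor(s+m)/d\rfloor$,
$$F(s+1)-F(s)=\rho+\phi\big(j+(h-m)/d\big)-\phi(j).$$
This is nonincreasing in $s$ because $\phi$ is concave. Hence $F(s)/s$ is smallest at $s=N$. Finally, $F(N)$ is the right side of the second inequality in (8). $\square$

For losses in arbitrary positions, the bounds (7) and (8) give the same leading term for the gap to $C$.

**Theorem 4.2.** *Fix $N,m,d$, and suppose $\Delta^*>0$ and $\Gamma>0$. Then, as $h\to\infty$,*
$$C_d(N,m,h)=C-\frac{2d\,\Gamma+o(1)}{h^2}.$$

*Proof.* Let $\Gamma'>\Gamma$. Use an input attaining $\Delta^*$, with $L=T$, $c=2d\Gamma'/h^2$ and $\rho=\Delta^*-c$. Since $cT\to0$, for large $h$ equation (3) gives $\ell_i=(c/d)(i+1-d)^+$ for $i<T$. Therefore, for $1\le s\le N$,
$$F(s)\to(s+m)\Delta^*+\Gamma'>sC.\tag{9}$$
The inequality holds because $sC-(s+m)\Delta^*$ is nondecreasing in $s$ and equals $\Gamma$ at $s=N$. By (7), $C_d\ge C-c$ for large $h$.

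For the converse, let $p_h$ and $c_h$ satisfy (8) with $R=C_d$. Since $C_d\to C$, every limit point of $p_h$ achieves capacity. So $\limsup\Delta(p_h)\le\Delta^*$, and the second inequality in (8) gives
$$\Gamma-o(1)\le c_h\Big(\frac{h^2}{2d}+O(h)\Big).$$
The first inequality gives $C-C_d\ge c_h$. $\square$

## 5. On-Off Fading with No CSI at the Transmitter

Now let Bob's channel be off in each slot with probability $\beta\in(0,1)$, independently of everything else. Bob knows this channel state information (CSI) and Alice does not. Eve's channel is unchanged.

The number of losses is no longer bounded, so we replace (R) by the following condition, for a given $\eta\in(0,1)$.

**(R′)** For every $k$, given that slots $k-m,\dots,k$ are received, Bob decodes $W_k$ by the end of slot $k$ with error probability at most $\eta$, averaged over the earlier losses.

Let $C_{\beta,\eta}(N,m,h)$ be the capacity under (R′) and (S). The rate counts the messages of all slots, including the lost ones.

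**Theorem 5.1.** *Fix $N,m,\beta$, and suppose $\Delta^*>0$ and $\Gamma>0$. Let $\eta=\eta_h$ satisfy $h\eta\to0$ and $h^{-1}\log\eta\to0$. Then, as $h\to\infty$,*
$$C_{\beta,\eta}(N,m,h)=C-\frac{\beta}{1-\beta}\cdot\frac{\Gamma+o(1)}h .$$

*Proof.* Choose $\Gamma'>\Gamma$ and $\beta'\in(\beta,1)$. Use the scheme of Section 2 with an input attaining $\Delta^*$ and
$$\Lambda=\Big\lceil\sqrt{h\log(h/\eta)}\Big\rceil,\quad d=\lceil\beta'\Lambda\rceil,\quad L=\Lambda-d,\quad c=\frac{d\,\Gamma'}{Lh},\quad\rho=\Delta^*-c.$$
Here $\Lambda=o(h)$ and $\log(h/\eta)=o(\Lambda)$.

By Hoeffding's inequality, the probability that some diagonal needed in slot $k$ has more than $d$ losses is at most $Te^{-2(\beta'-\beta)^2\Lambda}$. This is below $\eta/2$ for large $h$, so (R′) holds for large $n$.

For large $h$, (3) gives $\ell_i\le\Gamma'/h$, with equality for $i\ge\Lambda$. Thus (9) holds again, and all rates below $C-c$ are achievable. Also $hc\to\beta'\Gamma'/(1-\beta')$.

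For the converse, we show in Lemma 3 that every achievable $R$ satisfies
$$R\le I(X;Y)-c+N\eta R,\qquad (1-\beta)Tc\ge\beta\big(NR-A\Delta(p)\big)-2N\eta R\tag{10}$$
for some $p$ and some $c\in[0,\Delta(p)]$. By compactness this holds for $R=C_{\beta,\eta}$, with some $p_h$ and $c_h$. The first inequality and the direct part give $R\to C$ and $\limsup\Delta(p_h)\le\Delta^*$. The second then gives $\liminf hc_h\ge\beta\Gamma/(1-\beta)$. Since $h\eta\to0$, we have $h(C-R)\ge hc_h-o(1)$. $\square$

## 6. Conclusions

When the key must recover from exposure, error propagation becomes a limit on the rate of every scheme. For degraded discrete memoryless channels we have found the exact capacity with one lost slot, and with one burst under a divisibility condition. The Shannon capacity is reached exactly when $(N+m)\Delta^*\ge NC$. Otherwise, if $\Delta^*>0$, the gap decays as $h^{-2}$ for a bounded number of losses and as $h^{-1}$ in the fading model of Section 5. The exact capacity at finite $h$ for two or more scattered losses remains open, as does the case of channels that are not degraded.

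## Appendix: Proofs of Lemmas

**Lemma 1.** *Consider the encoder of Section 2 with any sequence $0\le\ell_0\le\ell_1\le\dots\le\rho$. Let $Q_k$ be any time invariant function of $U_{k-D}^{k-1}$ with $nc$ bits, where $D$ does not depend on $n$. If (2) holds and $sR<F(s)$ for $1\le s\le N$, then the matrices can be chosen so that the leakage in (S) tends to zero exponentially in $n$, uniformly in $t$ and $k$.*

*Proof.* Since $\Pi_t$ grows with $t$, it suffices to take $t=k-T$. Write
$$\mathbf W=W_{k-N+1}^k,\qquad\mathbf U=U_{t+1}^k,\qquad\mathbf V=V_{t+1}^k .$$
Let $\Omega$ consist of $U^t$, $V^t$, the fresh random bits of slots $1,\dots,t$, and $Y^t$ and $Z^k$. For fixed matrices, $\Omega$ determines $(\Pi_t,Z^k)$, and $(\mathbf U,\mathbf V,\Omega)$ determines $\mathbf W$. The law $P$ of $(\mathbf U,\mathbf V,\Omega)$ does not depend on the matrices.

*Step 1: Eve knows almost nothing about $\mathbf U$.* The string $\mathbf U$ is uniform and independent of the first $t$ slots. Given those slots and $\mathbf U$, the indices $s$ of slots $t+1,\dots,k$ are fixed, and their indices $v$ are independent and uniform. So the conditional law of $Z_{t+1}^k$ is within $T2^{-\gamma n}$ of $p_Z^{\,nT}$.

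Replace that conditional law by $p_Z^{\,nT}$. Keep the conditional law of $\mathbf V$ given $(\mathbf U,\Omega)$, defining it arbitrarily where necessary. The resulting law $\widetilde P$ is within $T2^{-\gamma n}$ of $P$. Under $\widetilde P$, the string $\mathbf U$ is uniform and independent of $\Omega$.

*Step 2: Counting key bits.* For a slot $j$ in the window, let $\mathcal D_j$ be the set of bit positions of $\mathbf U$ that occur in $(U_j,K_j)$. Let $S$ be a set of $s\ge1$ slots in the window, and put $\mathcal D_S=\bigcup_{j\in S}\mathcal D_j$.

The set $\mathcal D_S$ contains the whole blocks $U_{j-m},\dots,U_j$ for each $j\in S$. These are at least $s+m$ blocks, and their indices exceed $t+h-m$.

The largest element of $S$ is at least $t+h+s$. In that slot the blocks $U_{t+h-m},\dots,U_{t+1}$ have ages at least $s+m,\dots,s+h-1$ respectively, and all their ages are below $T$. Their safe parts also belong to $\mathcal D_S$. Hence, for some $\gamma'>0$ and all large $n$,
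$$|\mathcal D_S|\ge nF(s)-O(1)\ge nsR+\gamma'n .\tag{11}$$

*Step 3: Hashing.* Choose the matrices of one period independently and uniformly. Fix a value of $\Omega$. Draw $(\mathbf U,\mathbf V)$ and $(\mathbf U',\mathbf V')$ independently from $\widetilde P$ given that value, and let $\mathbf W,\mathbf W'$ be the corresponding messages.

Suppose $\mathbf U$ and $\mathbf U'$ differ on $\mathcal D_j$. If $K_j=K_j'$, then $U_j\ne U_j'$, and so $W_j\ne W_j'$. If $K_j\ne K_j'$, then (4) shows that $W_j\oplus W_j'$ is uniform over the choice of the matrices, whatever $V_j$ and $V_j'$ are. In both cases $W_j=W_j'$ has probability at most $2^{-nR}$.

The $N$ slots of the window use independent matrices. Summing over the set $S$ of slots $j$ for which $\mathbf U$ and $\mathbf U'$ agree on $\mathcal D_j$, and using (11),
$$\Pr(\mathbf W=\mathbf W')\le\sum_S2^{-|\mathcal D_S|}\,2^{-nR(N-|S|)}\le2^{-nRN}\big(1+2^{N-\gamma'n}\big).$$
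By the Cauchy–Schwarz inequality, the conditional law of $\mathbf W$ under $\widetilde P$ is on average within $2^{(N-\gamma'n)/2}$ of the uniform law.

Let $\theta_k$ be the total variation distance between the true law of $(\mathbf W,\Omega)$ and the product of the uniform law with $\widetilde P_\Omega$. Averaged over the matrices,
$$\mathsf E\,\theta_k\le T2^{-\gamma n}+2^{(N-\gamma'n)/2}.$$

*Step 4: One choice for all slots.* The law of $(\mathbf W,Z_{t+1}^k)$ given the first $t$ slots depends only on their last $D'=\max(D,T)$ blocks $U_j$. For $t\ge D'$ these blocks are independent and uniform, so $\theta_{k+N}=\theta_k$. Thus only $D'+N$ values of $k$ need to be controlled. Some choice of matrices therefore makes $\theta=\sup_k\theta_k$ exponentially small.

The law of $(\mathbf W,\Omega)$ is then within $2\theta$ of the product of its marginals. By the continuity bound for entropy,
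$$I(\mathbf W;\Omega)\le2\theta\,nRN+H_b(2\theta),$$
where $H_b$ is the binary entropy function. $\square$

**Lemma 2.** *If $R$ is achievable with (R) required only for intervals of at most $d$ slots, including the empty interval, then (8) holds for some $p$ and some $\rho,c\ge0$ with $\rho+c=\Delta(p)$.*

*Proof.* Fix a scheme and put $\alpha=N(\epsilon R+1/n)+\epsilon$. Then $n\alpha$ bounds the leakage in (S). By Fano's inequality it also bounds the entropy of $N$ messages given outputs from which Bob can decode them.

*Step 1: Defining $\rho$ and $c$.* There is no feedback, so given $(X_j,Z_j)$ the vector $Y_j$ is independent of the messages and of all other slots. Let $\nu_j=H(Y_j|X_j,Z_j)$ and define
$$n\delta_j=H(Y_j|Z_j)-\nu_j,\qquad na_{j,i}=H(Y_j|Y^{j-1},Z^{j+i})-\nu_j .$$
Then $n\delta_j=I(X_j;Y_j|Z_j)$ and $na_{j,i}=I(X_j;Y_j|Y^{j-1},Z^{j+i})$. Since conditioning reduces entropy,
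$$\log|\mathcal Y|\ge\delta_j\ge a_{j,0}\ge a_{j,1}\ge\dots\ge0 .$$

Choose horizons $\tau\to\infty$ along which the averages over $j\le\tau$ of $\delta_j$, of $a_{j,0},\dots,a_{j,T-1}$, and of the laws of the input letters all converge. Call the limits $\bar\delta$, $\rho_0,\dots,\rho_{T-1}$ and $p$. A fixed shift of $j$ does not change them. Memorylessness and concavity give $\bar\delta\le\Delta(p)$. Put
$$\rho=\frac1T\sum_{i<T}\rho_i,\qquad c=\Delta(p)-\rho\ge0 .$$
Since the $\rho_i$ are nonincreasing,
$$\rho_{T-1}\le\rho,\qquad\sum_{l<i}\rho_l\ge i\rho\quad(i\le T).\tag{12}$$

*Step 2: Redundancy costs rate.* By Fano's inequality,
$$\tau n(R-\alpha)\le I(X^\tau;Y^\tau,Z^\tau)=I(X^\tau;Z^\tau)+n\sum_{j\le\tau}a_{j,\tau-j}.$$
We have $a_{j,\tau-j}\le a_{j,T-1}$ for all but the last $T-1$ terms. Dividing by $\tau n$ and passing to the limit,
$$R-\alpha\le I(X;Z)+\rho_{T-1}\le I(X;Y)-c.\tag{13}$$

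*Step 3: What a slot can contribute.* Fix $k\ge T$, and put $t=k-T$ and $\mathbf W=W_{k-N+1}^k$. Secrecy and reliability give
$$n(NR-2\alpha)\le I(\mathbf W;Y_{t+1}^k|Y^t,Z^k)=\sum_{i<T}I(\mathbf W;Y_{k-i}|Y^{k-i-1},Z^k).\tag{14}$$
The term of age $i$ is at most $na_{k-i,i}$.

There is a second bound for older slots. Let $B$ be the set of slots with ages in $[i,i')$, where $A\le i<i'\le\min(i+d,T)$. Put $\Xi=(Y^{k-i'},Z^k)$. The terms of (14) belonging to $B$ add up to $I(\mathbf W;Y_B|\Xi)$. All slots of $B$ are at most $k-N-m$, so Bob can decode every message of the window without them. Therefore
$$\begin{aligned}I(\mathbf W;Y_B|\Xi)&\le I(Y_{k-i+1}^k;Y_B|\Xi)+n\alpha\\&=H(Y_{k-i+1}^k|\Xi)-H(Y_{k-i+1}^k|Y^{k-i},Z^k)+n\alpha\\&\le n\sum_{l<i}(\delta_{k-l}-a_{k-l,l})+n\alpha .\end{aligned}\tag{15}$$

*Step 4: Averaging.* Divide the ages $A,\dots,T-1$ into consecutive intervals of length $d$, the last possibly shorter. Let $\mathcal B$ be any family of these intervals. Use (15) on $\mathcal B$ and the first bound on all other ages. Then (14) gives
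$$NR-(T+2)\alpha\le\sum_{l<T}a_{k-l,l}-\sum_{[i,i')\in\mathcal B}\Big(\sum_{l<i'}a_{k-l,l}-\sum_{l<i}\delta_{k-l}\Big).$$
Average over $k$, and use (12) and $\bar\delta\le\rho+c$:
$$NR-(T+2)\alpha\le T\rho-\sum_{[i,i')\in\mathcal B}\big((i'-i)\rho-ic\big).$$
Let $\mathcal B$ consist of the intervals whose term is positive. The right side becomes
$$A\rho+\sum_{[i,i')}\min\big((i'-i)\rho,\ ic\big),$$
where the sum is over all the intervals and $i'-i\le d$.

Finally let $n\to\infty$ and $\epsilon\to0$, and take a limit point of $(p,\rho,c)$. Together with (13), this gives (8). $\square$

**Lemma 3.** *If $R$ is achievable under (R′) and (S), then (10) holds for some $p$ and some $c\in[0,\Delta(p)]$.*

*Proof.* Let $Y_j$ be the output Bob would get in slot $j$ if his channel were on. Steps 1 and 2 of Lemma 2 apply with $\alpha=N(\eta R+1/n)+\epsilon$, and they give (13).

Fix $k$, $t$ and $\mathbf W$ as in Step 3 of that lemma. Divide the slots after $t$ into the old slots $O=\{t+1,\dots,k-A\}$ and the young slots $G=\{k-A+1,\dots,k\}$. Put $\Xi=(Y^t,Y_G,Z^k)$ and $nx=H(\mathbf W|\Xi)$. Since $I(\mathbf W;Y_G|Y^t,Z^k)\le n\sum_{j\in G}\delta_j$, secrecy gives
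$$x\ge NR-\alpha-\sum_{j\in G}\delta_j.\tag{16}$$

For $S\subseteq O$ define
$$ng(S)=H(Y_S|\Xi)-\sum_{j\in S}\nu_j,\qquad ng'(S)=H(Y_S|\Xi,\mathbf W)-\sum_{j\in S}\nu_j .$$
Their difference is $I(\mathbf W;Y_S|\Xi)$, so $g(O)\le x+g'(O)$.

Now let $S$ contain each slot of $O$ independently with probability $1-\beta$. Then
$$\mathsf E\,g'(S)\ge(1-\beta)g'(O),\qquad \mathsf E\,g(S)\le(1-\beta)\sum_{j\in O}\delta_j,\qquad \mathsf E\,[g(S)-g'(S)]\ge x-\alpha .$$
The first two follow from the chain rule and the fact that conditioning reduces entropy. The third follows from (R′) and Fano's inequality, since $\Xi$ contains all of Bob's outputs up to slot $k$ outside $O$. Combining these bounds,
$$g(O)\le\sum_{j\in O}\delta_j-\frac{\beta x-\alpha}{1-\beta}.$$

Expanding $H(Y_{t+1}^k|Y^t,Z^k)$ first in time order, and then with $Y_G$ first, gives
$$\sum_{l<T}a_{k-l,l}\le\sum_{j\in G}\delta_j+g(O)\le\sum_{j=t+1}^k\delta_j-\frac{\beta x-\alpha}{1-\beta}.$$
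Insert (16), average over $k$, and use $\bar\delta\le\Delta(p)$. The result is
$$(1-\beta)Tc\ge\beta\big(NR-A\Delta(p)\big)-2\alpha .$$
Letting $n\to\infty$ and $\epsilon\to0$ and taking a limit point gives (10). $\square$
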